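# Online Sinkhorn without compactness: integrable costs and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Sinkhorn estimates the potentials of entropy-regularized optimal transport (OT) from two streams of samples. Its known guarantees require a compact space, a Lipschitz cost and growing batches, and so exclude even Gaussian distributions. We prove that, with one pair of samples per iteration, it converges almost surely for every non-negative integrable cost, on any Polish space and at any regularization. With averaging and a last soft $C$-transform, it estimates the potentials locally uniformly at the optimal rate $N^{-1/2}$ under a light-tail condition. This condition covers the quadratic cost between arbitrary sub-Gaussian distributions. We also bound the error on the OT distance with constants polynomial in the inverse regularization. The proofs replace contraction by a family of convex Lyapunov functions.

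---

Regularized OT is often needed between distributions that are known only through samples. The online Sinkhorn algorithm of Mensch and Peyré (2020) is designed for this setting. It stores the exponentials of the two dual potentials as kernel mixtures, and adds terms to these mixtures as samples arrive.

Mensch and Peyré state almost sure convergence for a Lipschitz cost on a compact space, with growing batches, and a rate close to $1/N$ after $N$ samples. Wang, Poon and Shardlow (2023) found an error in the proof of this rate. They obtained $N^{-a/(2a+1)}$ with batches of size $t^{2a}$, under the same assumptions on the space and the cost.

Both analyses use the contraction of the Sinkhorn map in the variation norm $\sup f-\inf f$. This tool is lost on unbounded spaces, where the potentials typically have infinite variation norm. In particular, neither analysis covers the Gaussian and Gaussian-mixture examples on which the algorithm was tested.

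Our starting point is a symmetry. When samples are processed one pair at a time, the errors on the two potentials move by opposite amounts of a single function of $(x,y)$. Up to a controlled remainder, this exchange decreases every smooth convex functional of the errors. The exchanged amount is also only logarithmic in the weight of the new sample, which limits the effect of outliers.

**Contributions.**

- We prove almost sure convergence assuming only that the cost is non-negative and integrable (Proposition 1). Compactness, continuity and growing batches are all removed.
- We bound the error on the OT distance and on the plan after $N$ samples, with constants polynomial in $1/\varepsilon$ for light-tailed distributions (Proposition 2).
- We obtain the optimal rate $N^{-1/2}$ for the potentials, without logarithmic loss, for unbounded costs and light tails. We also give polynomial rates under finitely many moments (Proposition 3).

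**Notations.** We write $\iint$ for integration against $\alpha\otimes\beta$, and $(f\oplus g)(x,y)=f(x)+g(y)$. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\alpha$, $\beta$ or $\alpha\otimes\beta$, according to the variables of the function. We set $\|f\|_{\mathrm{var},K}=\sup_Kf-\inf_Kf$. The letter $c$ denotes positive universal constants. The letter $A$ and the symbol $\lesssim$ denote constants that may depend on the transport problem and on the sets $K,K'$ below, but not on $t$ or $N$.

## 1 Related work

**Sinkhorn with unbounded costs.** For the deterministic algorithm, which integrates exactly against the marginals, Ghosal and Nutz (2022) give rates for a class of unbounded costs. Brannan and Gerolin (2027) prove $L^1$ convergence of its potentials for integrable costs. Proposition 1 reaches this conclusion when every integral is replaced by a single sample.

**Estimating potentials.** The following works solve the full empirical problem. On compact spaces, its potentials converge at the rate $N^{-1/2}$ (Rigollet and Stromme, 2022; Belomestny, 2026). For two sub-Gaussian marginals, Mena and Niles-Weed (2019) prove this rate for the OT distance. Gonzalez and Mena (2026) prove it for the potentials when one marginal is sub-Gaussian and the other has finite support. They report only slower rates, for transport maps, when both are sub-Gaussian. Proposition 3 allows both marginals to be unbounded, and uses a streaming estimator.

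**Stochastic approximation (SA).** Genevay et al. (2016) apply stochastic gradients to the dual problem in a reproducing kernel space. Bercu and Bigot (2018) analyze the semi-discrete case. The Banach-space theory of Mou et al. (2022) gives optimal rates, but assumes contractivity.

Several of our tools come from earlier work:

- Iterate averaging is due to Ruppert and to Polyak and Juditsky (1992). Bach (2014) showed how to use it without strong convexity, by bounding a Taylor remainder by the decrease of a Lyapunov function. Lemma 3 adapts this idea.
- The decrease of all convex functionals under pairwise exchanges is classical for diffusion and consensus dynamics.
- Logarithmic damping of outliers is the principle of Catoni's (2012) mean estimator. Gladin et al. (2025) use a softplus surrogate to stabilize stochastic optimization of log-sum-exp objectives. In online Sinkhorn, this damping turns out to be present already.
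- The covering argument of Lemma 4 follows an idea of Stromme (2023). Our deep sets are modelled on Tukey's halfspace depth.

## 2 Background: regularized transport with integrable costs

Let $\alpha,\beta$ be probability measures on $\mathcal X$. The following assumption holds throughout.

**Assumption 1.** *The space $\mathcal X$ is Polish, the cost $C:\mathcal X^2\to[0,\infty)$ is Borel, and $\iint C<\infty$.*

The regularized OT distance is
$$\mathcal W=\min_{\pi_1=\alpha,\ \pi_2=\beta}\ \int C\,d\pi+\mathrm{KL}(\pi\,|\,\alpha\otimes\beta).$$
A regularization $\varepsilon\ne1$ is handled by replacing $C$ with $C/\varepsilon$.

**Potentials.** By Nutz (2021, Theorems 4.2 and 4.7), the unique minimizer is $\pi^\star=p\cdot\alpha\otimes\beta$, where $p=e^{f^\star\oplus g^\star-C}$, $f^\star\in L^1(\alpha)$ and $g^\star\in L^1(\beta)$. Moreover $\mathcal W=\int f^\star d\alpha+\int g^\star d\beta$. Almost everywhere, each potential is the soft $C$-transform of the other:
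$$e^{-f^\star(x)}=\int e^{g^\star(y)-C(x,y)}d\beta(y),\qquad e^{-g^\star(y)}=\int e^{f^\star(x)-C(x,y)}d\alpha(x).\tag{1}$$
We use (1) to define the potentials wherever the integrals are finite, and normalize $\int f^\star d\alpha=\int g^\star d\beta=\mathcal W/2\ge0$.

**A priori bounds.** Let $P\psi=\int p(\cdot,y)\psi(y)\,d\beta(y)$ and $P^*\psi=\int p(x,\cdot)\psi(x)\,d\alpha(x)$ be the conditional expectations under $\pi^\star$. Let $C_1=\int C(\cdot,y)\,d\beta(y)$ and $C_2=\int C(x,\cdot)\,d\alpha(x)$. Almost everywhere,
$$-PC_2\le f^\star\le C_1,\qquad -P^*C_1\le g^\star\le C_2.\tag{2}$$
The upper bounds follow from Jensen's inequality in (1). For the first lower bound, integrate $f^\star(x)\ge\log p(x,y)-C_2(y)$ against $p(x,y)\,d\beta(y)$ and use $\int p\log p\,d\beta\ge0$. The second is symmetric. Similar bounds appear in Brannan and Gerolin (2027).

## 3 OT from streams of single samples

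### 3.1 Online Sinkhorn iterations

Let $(X_t,Y_t)_{t\ge1}$ be i.i.d. with law $\alpha\otimes\beta$, and let $\eta_t\in(0,\frac12]$ be deterministic. We study the algorithm of Mensch and Peyré with batch size one, started at $f_1=g_1=0$:
$$\begin{aligned}e^{-f_{t+1}}&=(1-\eta_t)e^{-f_t}+\eta_t\,e^{g_t(Y_t)-C(\cdot,Y_t)},\\ e^{-g_{t+1}}&=(1-\eta_t)e^{-g_t}+\eta_t\,e^{f_t(X_t)-C(X_t,\cdot)}.\end{aligned}\tag{3}$$

**Exchange form.** Set $\theta_t=\eta_t/(1-\eta_t)$ and $\gamma_t=\log(1+\theta_t)$, so that $\eta_t\le\gamma_t\le\theta_t\le2\eta_t\le1$. Define the errors
$$a_t=f_t-f^\star,\qquad b_t=g^\star-g_t,\qquad s_t(x,y)=a_t(x)-b_t(y),$$
and the function
$$z_t=\log\big(1+\theta_te^{f_t\oplus g_t-C}\big)=\log(1+\theta_t\,p\,e^{s_t}).$$
Taking logarithms in (3) gives
$$a_{t+1}=a_t-\big(z_t(\cdot,Y_t)-\gamma_t\big),\qquad b_{t+1}=b_t+\big(z_t(X_t,\cdot)-\gamma_t\big).\tag{4}$$
The same function $z_t-\gamma_t$ is thus removed from one error and added to the other.

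### 3.2 Refinements

**Averaging.** Fix a window $I=\{n_0,\dots,N\}$ and let $\tau=\sum_{t\in I}\gamma_t$. A bar denotes a weighted average over $I$, as in $\bar f=\tau^{-1}\sum_{t\in I}\gamma_tf_t$. We estimate the distance and the plan by
$$\hat{\mathcal W}=\frac1\tau\sum_{t\in I}\gamma_t\big(f_t(X_t)+g_t(Y_t)\big),\qquad\hat p=\frac1\tau\sum_{t\in I}z_t,\qquad\hat\pi=\hat p\cdot\alpha\otimes\beta.$$

**Last soft $C$-transform.** We estimate the potentials using the next $N$ pairs of the stream:
$$e^{-\hat f}=\frac1N\sum_{j=N+1}^{2N}e^{\bar g(Y_j)-C(\cdot,Y_j)},\qquad e^{-\hat g}=\frac1N\sum_{j=N+1}^{2N}e^{\bar f(X_j)-C(X_j,\cdot)}.\tag{5}$$

**Complexity.** It suffices to store the samples and the numbers $f_t(X_t),g_t(Y_t)$. Running (3) at a given point then yields all the iterates at that point, and their average, in $O(N)$ operations. The whole procedure takes $O(N^2)$ time and $O(N)$ memory, like the original algorithm.

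## 4 Convergence analysis

We first give almost sure convergence, then a finite-sample bound, and finally rates for the potentials. The sampling noise at step size $\eta$ is measured by
$$\omega(\eta)=\int\min(1,\eta p)\,d\pi^\star,\qquad\Omega(\eta)=\int(1+C_1\oplus C_2)\min(1,\eta p)\,d\pi^\star.$$
Both are finite even if $p\notin L^2(\alpha\otimes\beta)$. Since $\pi^\star(p<\frac12)\le\frac12$, we have $\eta/4\le\omega(\eta)\le\Omega(\eta)$.

For uniform convergence we use the following sets. When $C$ is continuous, a compact set $K$ is **$\alpha$-deep** if there are $H,\delta_0>0$ such that, for $\beta$-almost every $y$,
$$\alpha\Big\{x':\ C(x',y)\le\min_{x\in K}C(x,y)+H\Big\}\ge\delta_0.$$
We define $\beta$-deep sets symmetrically. If $C$ is bounded or globally Lipschitz, every compact set is deep; in the setting of Mensch and Peyré, one can take $K=\mathcal X$. For $C=|x-y|^2/\varepsilon$ on $\mathbb R^d$, every compact set in the interior of the convex hull of $\operatorname{supp}\alpha$ is $\alpha$-deep (Lemma 5). For Gaussian mixtures, this means every compact set.

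### 4.1 Almost sure convergence

**Assumption 2.** *$\sum_t\eta_t=\infty$ and $\sum_t\eta_t\,\omega(\eta_t)<\infty$.*

**Proposition 1.** *Under Assumption 1, the steps $\eta_t=\min(\frac12,S/t)$ satisfy Assumption 2 for every $S>0$. Under Assumptions 1 and 2, there is a finite random variable $\kappa$ such that, almost surely,*
$$\|f_t-f^\star-\kappa\|_1+\|g_t-g^\star+\kappa\|_1\to0.$$
*In particular $\int f_t\,d\alpha+\int g_t\,d\beta\to\mathcal W$. If $C$ is continuous, $K$ is $\alpha$-deep and $K'$ is $\beta$-deep, then almost surely $f_t\to f^\star+\kappa$ uniformly on $K$ and $g_t\to g^\star-\kappa$ uniformly on $K'$.*

The proof is in §A.2. For the quadratic cost, finite second moments suffice. When $p\in L^2(\alpha\otimes\beta)$, for instance when $C$ is bounded, Assumption 2 is the usual Robbins–Monro condition. Thus a constant batch size does not prevent convergence, contrary to the discussion following Proposition 2 of Mensch and Peyré.

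### 4.2 Finite-sample bounds

Set $R=1+\|C_1\|_2+\|C_2\|_2$. To obtain explicit rates we use two further assumptions. We write $B_r=\{x\in\mathcal X:|x|\le r\}$.

**Assumption 3.** *$\mathcal X$ is a closed subset of $\mathbb R^d$. There are $k,L\ge1$ such that, on $B_r\times B_r$ for every $r\ge1$, the cost is at most $Lr^k$ and is $Lr^{k-1}$-Lipschitz in each variable.*

**Assumption 4.** *$\int e^{\lambda|x|^k}d(\alpha+\beta)(x)<\infty$ for some $\lambda>0$.*

Assumption 3 holds for $|x-y|^k/\varepsilon$, with $L$ of order $1/\varepsilon$ when $\varepsilon\le1$. No relation between $\lambda$ and $\varepsilon$ is required. The marginals need not have densities or connected supports.

**Proposition 2.** *Suppose that Assumption 1 holds and $R<\infty$. Take a constant step $\eta$ and $I=\{1,\dots,N\}$, and set $\Delta_N=(R+N\eta\,\Omega(\eta))^2/(N\eta)$. Then*
$$\mathbb E\Big[|\hat{\mathcal W}-\mathcal W|+\|\hat\pi_1-\alpha\|_{\rm TV}+\|\hat\pi_2-\beta\|_{\rm TV}\Big]\le c\Delta_N,\qquad\mathbb E\|\hat\pi-\pi^\star\|_{\rm TV}\le c\big(\Delta_N+\sqrt{\Delta_N}\big).$$
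*Under Assumptions 3 and 4, for $N\ge\max(L,3)$ and $\eta=\frac12(NL^d\log^{d+1}N)^{-1/2}$,*
$$\Delta_N\le A\,L^{2+d/2}\,\frac{(\log N)^{(d+1)/2}}{\sqrt N},$$
*where $A$ depends only on $d,k,\lambda$ and the integral in Assumption 4.*

The proof is in §A.3. Polynomial dependence on $1/\varepsilon$ was known for batch estimators of $\mathcal W$ (Mena and Niles-Weed, 2019; Stromme, 2023). The contraction-based constants for online Sinkhorn are exponential in $1/\varepsilon$.

### 4.3 Rates for the potentials

Fix an $\alpha$-deep set $K$ and a $\beta$-deep set $K'$. The error of the estimator (5) is
$$\mathcal E_N=\|\hat f-f^\star\|_{\mathrm{var},K}+\|\hat g-g^\star\|_{\mathrm{var},K'}.$$

**Proposition 3.** *Suppose that Assumptions 1 and 3 hold.*

*(a) Under Assumption 4, take $\eta_t=\frac12t^{-1/2}(\log(t+2))^{-d-2}$ and $I=\{\lceil N/2\rceil,\dots,N\}$. Then $\mathcal E_N=O_{\mathbb P}(N^{-1/2})$. More precisely, for all $N\ge2$ and $0<v\le\sqrt N$,*
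$$\mathbb P\Big(\mathcal E_N>\frac v{\sqrt N}\Big)\le\frac Av+\frac A{(\log N)^{d+2}}.$$
*If $\mathcal X$ is compact, then also $\mathbb E\,\mathcal E_N\le A/\sqrt N$ with $K=K'=\mathcal X$.*

*(b) Suppose only that $\alpha$ and $\beta$ have moments of order $kq$ for some $q\ge2$. Take the constant step $\eta=\frac12N^{-\frac{d+q}{d+2q-1}}$ and $I=\{1,\dots,N\}$. Then $\mathcal E_N=O_{\mathbb P}\big(N^{-\frac{q-1}{d+2q-1}}\big)$.*

The proof is in §A.4. The schedule in (a) depends only on the dimension. Unlike in Proposition 2, we make no claim on how $A$ depends on $\varepsilon$.

**Optimality.** The rate in (a) cannot be improved. Take $C=|x-y|^2$ in dimension one, $\alpha$ uniform on $[-2,2]$, and $K=[0,1]$. Let $\beta$ be standard Gaussian, or have density $\cos^2(\pi y/2)$ on $[-1,1]$. Translating $\beta$ by $\mu$ adds $-2\mu x$ and a constant to $f^\star$, a change of $2|\mu|$ in $\|\cdot\|_{\mathrm{var},K}$. Both densities have finite Fisher information, so the squared Hellinger distance between $\beta$ and its translate is $O(\mu^2)$. For $\mu$ a small multiple of $N^{-1/2}$, the two laws of the $2N$ pairs therefore differ by at most $1/2$ on every event. By Le Cam's two-point argument, every estimator has error at least $|\mu|$ with probability at least $1/4$ on one of the two problems.

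## 5 Conclusion

Online Sinkhorn converges without any contraction property. Integrability of the cost gives almost sure convergence, and light tails give the optimal rate at every regularization. Our proofs use the symmetry (4), so a mini-batch must be processed one pair at a time; the total cost remains $O(N^2)$. On unbounded spaces, our rate for the potentials holds in probability and concerns the refined estimator (5). We leave open the sharp rate of the last iterate, and the best exponent under finitely many moments.

## References

- Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR* 15.
- Belomestny, D. (2026). Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
- Bercu, B., Bigot, J. (2018). Asymptotic distribution and convergence rates of stochastic algorithms for entropic optimal transportation between probability measures. arXiv:1812.09150.
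- Brannan, Z., Gerolin, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. IHP Probab. Stat.* 48.
- Genevay, A., Cuturi, M., Peyré, G., Bach, F. (2016). Stochastic optimization for large-scale optimal transport. arXiv:1605.08527.
- Ghosal, P., Nutz, M. (2022). On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.
- Gladin, E., Kroshnin, A., Zhu, J.-J., Dvurechensky, P. (2025). Improved stochastic optimization of LogSumExp. arXiv:2509.24894.
- Gonzalez, T., Mena, G. (2026). Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
- Mena, G., Niles-Weed, J. (2019). Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. arXiv:1905.11882.
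- Mensch, A., Peyré, G. (2020). Online Sinkhorn: optimal transport distances from sample streams. arXiv:2003.01415.
- Mou, W., Khamaru, K., Wainwright, M., Bartlett, P., Jordan, M. (2022). Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.
- Polyak, B., Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Rigollet, P., Stromme, A. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Stromme, A. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv preprint.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
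- Wang, F., Poon, C., Shardlow, T. (2023). Compressed online Sinkhorn. arXiv:2310.05019.

## A Proofs

We establish six lemmas and then prove Propositions 1 to 3. Let $\mathcal F_t=\sigma(X_j,Y_j:j<t)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Pointwise statements about $p$ hold almost everywhere. We use three standard results.

- **Robbins and Siegmund (1971).** Let $V_t,G_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le V_t-G_t+\iota_t$ for a summable deterministic sequence $\iota_t\ge0$. Then almost surely $V_t$ has a finite limit and $\sum G_t<\infty$.
- **Lévy's Borel–Cantelli lemma.** If $\xi_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then $\sum\xi_t<\infty$ almost surely on $\{\sum\mathbb E_t\xi_t<\infty\}$.
- **Parametric classes** (van der Vaart, 1998, Examples 19.7 and 19.8, Corollary 19.35). Let $(\varphi_x)_{x\in K}$ be uniformly bounded measurable functions, with $K$ compact and $x\mapsto\varphi_x(y)$ continuous. The class is covered by finitely many bounded brackets of arbitrarily small $L^1(\beta)$ size. If moreover $K\subset\mathbb R^d$ and $x\mapsto\varphi_x(y)$ has a Lipschitz constant in $L^2(\beta)$, then $\mathbb E\sup_K|\frac1N\sum_{j\le N}\varphi_x(Y_j)-\int\varphi_x\,d\beta|\lesssim N^{-1/2}$.

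Since $C\ge0$, induction in (3) gives
$$\sup|f_t|,\ \sup|g_t|\ \le\ \sum_{j<t}\gamma_j\ \le\ t.\tag{6}$$
Together with (2), this provides the integrability needed below.

### A.1 Useful lemmas

Call $\Phi:\mathbb R\to[0,\infty)$ **admissible** if it is convex and differentiable, with $\Phi'$ 1-Lipschitz. The first lemma describes one exchange.

**Lemma 1.** *Let $\Phi$ be admissible, $a,b\in\mathbb R$, $p>0$ and $\eta\in(0,\frac12]$, with $\theta,\gamma$ as in §3.1. Set*
$$s=a-b,\quad m=\theta p,\quad z=\log(1+me^s),\quad h=\Phi'(a)-\Phi'(b),$$
$$\Gamma(r)=\Phi(a-r)+\Phi(b+r)-\Phi(a)-\Phi(b),$$
$$G=\begin{cases}\gamma p(e^s-1)h&\text{if }s<1,\\-\frac12\Gamma(z)&\text{if }s\ge1,\ m\le\frac1{12},\\0&\text{if }s\ge1,\ m>\frac1{12}.\end{cases}$$
*Then $G\ge0$ and*
$$\Gamma(z-\gamma)+\gamma(p-1)h\le-G+c\Big(\eta^2+\min(m,m^2)+m\,h^+\mathbf 1_{m>1/12}\Big).$$

*Proof.* The number $h$ has the sign of $s$, and $|h|\le|s|$. The function $\Gamma$ is convex, $\Gamma'$ is 2-Lipschitz, $\Gamma(0)=0$ and $\Gamma'(0)=-h$. For every real $r$,
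$$\Gamma(r)=\Gamma(s-r),\qquad\Gamma(r)\le-rh+r^2.\tag{7}$$
Since $z\ge0$, we have $\Gamma'(z)\ge-h$. Thus $\Gamma(z-\gamma)\le\Gamma(z)+\gamma h+\gamma^2$, and it suffices to bound $\Gamma(z)+\gamma ph$. We use $\log^2(1+r)\le\min(r,r^2)$ for $r\ge0$.

*Case $s<1$.* Clearly $G\ge0$. We have
$$0\le me^s-z\le\min(me^s,m^2e^{2s}),\qquad0\le m-\gamma p\le\theta m\le\theta^2+\min(m,m^2).$$
Therefore
$$|z-\gamma pe^s|\le c\,e^s\big(\eta^2+\min(m,m^2)\big),\qquad z^2\le c\min(m,m^2).\tag{8}$$
By (7), $\Gamma(z)+\gamma ph\le-G+|h|\,|z-\gamma pe^s|+z^2$. We conclude with $|h|e^s\le|s|e^s\le e$.

*Case $s\ge1$, $m\le\frac1{12}$.* Let $\zeta=\log(1+em)$, so that $2m\le\zeta\le em\le\frac14$. Since $s-z=-\log(e^{-s}+m)$,
$$z\ge\zeta\ge2m,\qquad s-z\ge1-\zeta\ge\tfrac34.\tag{9}$$
Thus $z\in[\zeta,s-\zeta]$. Convexity and (7) give $\Gamma(z)\le0$ and
$$\Gamma(z)\le\Gamma(\zeta)\le-2mh+e^2m^2.\tag{10}$$
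As $\gamma p\le m$, we obtain $\Gamma(z)+\gamma ph\le\frac12\Gamma(z)+\frac12e^2m^2$.

*Case $s\ge1$, $m>\frac1{12}$.* If $z\le s$, then $\Gamma(z)\le0$. Otherwise $0<z-s\le\log(1+m)$, and (7) gives $\Gamma(z)=\Gamma(s-z)\le mh+m$. In both cases $\Gamma(z)+\gamma ph\le2mh+12\min(m,m^2)$. ∎

We now integrate this inequality. Let $G_t^\Phi(x,y)$ be the quantity $G$ evaluated at $(a_t(x),b_t(y),p(x,y),\eta_t)$, and let $m_t=\theta_tp$. With $\rho(s)=\min(s^2,|s|)$, set
$$V_t^\Phi=\int\Phi(a_t)\,d\alpha+\int\Phi(b_t)\,d\beta,\qquad D_t=\gamma_t\,p\,\rho(s_t)+z_t\mathbf 1_{s_t\ge1},$$
$$\Sigma_t=\sum_{j\le t}\eta_j\Omega(\eta_j),\qquad r_t=(R+\Sigma_t)\,\eta_t\,\Omega(\eta_t).$$

**Lemma 2.** *(i) If $\Phi$ is admissible and $|\Phi'|\le1$, then*
$$\mathbb E_tV_{t+1}^\Phi\le V_t^\Phi-\iint G_t^\Phi+c\,\eta_t\omega(\eta_t).$$
*This remains true for $\Phi(\cdot-\kappa)$ with $\kappa$ bounded and $\mathcal F_t$-measurable.*

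*(ii) If $R<\infty$, then for every admissible $\Phi$ and every window $I$,*
$$\mathbb E\big(\|a_t\|_2^2+\|b_t\|_2^2\big)\le c(R+\Sigma_{t-1})^2,\qquad\mathbb EV_{t+1}^\Phi\le\mathbb EV_t^\Phi+c\,r_t,$$
$$\sum_{t\in I}\mathbb E\iint D_t\le c\Big(\mathbb E\|s_{n_0}\|_2^2+\sum_{t\in I}r_t\Big).$$

*Proof.* By (4), $\mathbb E_tV_{t+1}^\Phi-V_t^\Phi=\iint\Gamma(z_t-\gamma_t)$. Moreover $\iint(p-1)h=0$, because $h$ is a function of $x$ minus a function of $y$, and $\pi^\star$ has marginals $\alpha,\beta$. We may therefore integrate Lemma 1, using
$$\eta_t^2+\iint\min(m_t,m_t^2)\le c\,\eta_t\omega(\eta_t),\qquad\mathbf 1_{m_t>1/12}\le24\min(1,\eta_tp).\tag{11}$$
If $|\Phi'|\le1$, then $h^+\le2$ and (i) follows. The computation is conditional on $\mathcal F_t$, so it allows a random shift.

For (ii), note that $m_t>\frac1{12}$ implies $p>\frac1{12}$. On this set,
$$h^+\le s_t^+=(f_t\oplus g_t-C-\log p)^+\le3+f_t^+\oplus g_t^+.$$
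Hence, for every admissible $\Phi$, possibly shifted as in (i),
$$\mathbb E_tV_{t+1}^\Phi\le V_t^\Phi-\iint G_t^\Phi+cQ_t,\qquad Q_t=\eta_t\int(1+f_t^+\oplus g_t^+)\min(1,\eta_tp)\,d\pi^\star.\tag{12}$$
Convexity of $-\log$ in (3) gives
$$f_{t+1}(x)\le(1-\eta_t)f_t(x)+\eta_t\big(C(x,Y_t)-g_t(Y_t)\big).$$
By induction, $\mathbb Ef_t^+(x)\le C_1(x)+\max_{j\le t}\mathbb E\|g_j\|_1$, and symmetrically for $g_t$.

Let $U_t=\max_{j\le t}\mathbb E(\|a_j\|_2^2+\|b_j\|_2^2)$. By (2), $\|f^\star\|_2,\|g^\star\|_2\le R$. It follows that $\mathbb EQ_t\le c\,\eta_t\Omega(\eta_t)(R+\sqrt{U_t})$. Summing (12) for $\Phi(r)=r^2/2$ yields
$$U_t\le cR^2+c\,\Sigma_{t-1}(R+\sqrt{U_t}).$$
Thus $U_t\le c(R+\Sigma_{t-1})^2$ and $\mathbb EQ_t\le cr_t$, which proves the first two claims.

For the last claim, take $\Phi(r)=(r-\kappa)^2/2$ with $\kappa=\int a_{n_0}d\alpha$. Then $V_{n_0}^\Phi=\frac12\|s_{n_0}\|_2^2$, $h=s$ and $\Gamma(z)=-z(s-z)$. We compare $D$ and $G$ in the three cases of Lemma 1.

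- If $s<1$, then $(e^s-1)s\ge\rho(s)/2$, so $D\le2G$.
- If $s\ge1$ and $m\le\frac1{12}$, then (9) gives $z(s-z)\ge\frac34z$ and $z(s-z)\ge\frac s2\min(z,s-z)\ge ms$. So $D\le cG$.
- If $s\ge1$ and $m>\frac1{12}$, then $D\le ms+s+\log(1+m)\le14ms$.

Hence $\iint D_t\le c\iint G_t^\Phi+cQ_t$. Summing (12) over $I$ finishes the proof. ∎

The next lemma shows that the averaged errors nearly solve the linearization of (1). Set
$$\mathcal D=\frac1\tau\sum_{t\in I}\iint D_t,\qquad\mathrm{res}=\|\bar a-P\bar b\|_1+\|P^*\bar a-\bar b\|_1,$$
$$J=\int\Big(\int p^2d\beta\Big)^{1/2}d\alpha+\int\Big(\int p^2d\alpha\Big)^{1/2}d\beta\in(0,\infty],$$
$$\sigma=\min\Big\{\Big(\sum_{t\in I}\eta_t\omega(\eta_t)\Big)^{1/2},\ J\Big(\sum_{t\in I}\eta_t^2\Big)^{1/2}\Big\},$$
$$\Delta=\frac1\tau\Big(\mathbb E\|s_{n_0}\|_2^2+\mathbb E\|s_{n_0}\|_1+\mathbb E\|s_{N+1}\|_1+\sum_{t\in I}r_t+\sigma\Big).\tag{13}$$

**Lemma 3.** *If $R<\infty$, each of the following has expectation at most $c\Delta$:*
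$$\mathcal D,\qquad\|\hat p-p-p\bar s\|_1,\qquad\|\hat\pi_1-\alpha\|_{\rm TV}+\|\hat\pi_2-\beta\|_{\rm TV},\qquad\mathrm{res}.$$

*Proof.* The first bound is Lemma 2(ii). The second follows from (11) and the pointwise inequality
$$|z_t-\gamma_tp(1+s_t)|\le c\big(D_t+\eta_t^2+\min(m_t,m_t^2)\big).$$
For $s_t<1$, this inequality follows from (8) and $0\le e^s-1-s\le\rho(s)$. For $s_t\ge1$, its left side is at most $z_t+2\gamma_tps_t\le2D_t$.

For the marginals, introduce the martingale sums
$$M(x)=\sum_{t\in I}\Big(z_t(x,Y_t)-\int z_t(x,\cdot)\,d\beta\Big),\qquad M'(y)=\sum_{t\in I}\Big(z_t(X_t,y)-\int z_t(\cdot,y)\,d\alpha\Big).$$
Split $z_t$ according to whether $s_t\ge1$. Bound the part where $s_t\ge1$ by the triangle inequality. For the other part, use orthogonality of martingale increments at fixed $x$, and (8). This gives
$$\mathbb E\|M\|_1\le2\tau\,\mathbb E\mathcal D+c\int\Big(\sum_{t\in I}\int\min(m_t,m_t^2)\,d\beta\Big)^{1/2}d\alpha\le2\tau\,\mathbb E\mathcal D+c\sigma.$$
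The two bounds in $\sigma$ come from Jensen's inequality with (11), and from $m_t^2\le4\eta_t^2p^2$. The same estimate holds for $M'$.

Let $\xi=\tau(1-\int\hat p\,d\beta)$ and $\xi'=\tau(1-\int\hat p\,d\alpha)$. Summing (4) gives
$$\xi\oplus\xi'=s_{N+1}-s_{n_0}+M\oplus M'.$$
The functions $\xi$ and $\xi'$ have the same mean $\mu$. Both $2|\mu|$ and $\|\xi+\mu\|_1$ are at most $\|\xi\oplus\xi'\|_1$, and likewise for $\xi'$. So $\|\xi\|_1+\|\xi'\|_1\le3\|\xi\oplus\xi'\|_1$, which proves the third bound.

The fourth follows from the second and third, since $\int p\bar s\,d\beta=\bar a-P\bar b$ and $\int p\bar s\,d\alpha=P^*\bar a-\bar b$. ∎

We next bound the noise by a covering argument.

**Lemma 4.** *Suppose that Assumption 3 holds and that $\alpha,\beta$ have moments of order $k$. For all $r\ge1$,*
$$\Omega(\eta)\le A\Big(\eta\,(Lr^k)^{d+1}+L\int_{|x|>r}|x|^k\,d(\alpha+\beta)\Big),\tag{14}$$
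*where $A$ depends only on $d$ and these moments. Under Assumption 4,*
$$\Omega(\eta)\le A\,\eta\,\big(L\log(1/\eta)\big)^{d+1},\tag{15}$$
*with $A$ as in Proposition 2. In that case we also have $J<\infty$, and $(\alpha\otimes\beta)(p<u)\lesssim u^{\lambda'}$ for some $\lambda'>0$ and all $u>0$.*

*Proof.* Let $U,Z\subset B_r$, with $\operatorname{diam}Z\le(Lr^{k-1})^{-1}$ and $\pi^\star(U\times Z)>0$. For $x,x'\in U$ and $y,y'\in Z$, the Lipschitz bound gives
$$p(x,y)\,p(x',y')\le e^2\,p(x,y')\,p(x',y).$$
Integrating over $(x',y')\in U\times Z$ yields $p(x,y)\le e^2P\mathbf 1_Z(x)/\pi^\star(U\times Z)$. Consequently,
$$\int_{U\times Z}p\,d\pi^\star\le e^2,\qquad\int_U\Big(\int_Zp^2\,d\beta\Big)^{1/2}d\alpha\le e\sqrt{\pi^\star(U\times Z)}.\tag{16}$$
These bounds are trivial for null rectangles.

Any subset of $B_r$ splits into at most $A(Lr^k)^d$ sets $Z$ of the above diameter. Thus $\int_{B_r\times B_r}p\,d\pi^\star\le A(Lr^k)^d$. Also $1+C_1(x)+C_2(y)\le AL\max(1,|x|,|y|)^k$. Bounding $\min(1,\eta p)$ by $\eta p$ on $B_r\times B_r$ and by $1$ elsewhere gives (14). Under Assumption 4, the tail integral is at most $Ae^{-\lambda r^k/2}$. The choice $r^k=1+\frac2\lambda\log\frac1\eta$ gives (15).

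To bound $J$, partition $\mathcal X^2$ into $B_1\times B_1$ and the rectangles $(B_j\setminus B_{j-1})\times B_j$ and $B_{j-1}\times(B_j\setminus B_{j-1})$ for $j\ge2$. Cut each second factor into $O(j^{kd})$ sets $Z$. By subadditivity of the square root and (16), the first term of $J$ is $\lesssim\sum_jj^{kd}e^{-\lambda(j-1)^k/2}<\infty$. The second is symmetric.

Finally, (2) gives $-\log p\le C+PC_2\oplus P^*C_1$. The cost has a finite exponential moment under $\alpha\otimes\beta$. By Jensen's inequality, so do $PC_2$ and $P^*C_1$. Hölder's inequality then gives $\iint p^{-\lambda'}<\infty$ for some $\lambda'>0$, and Markov's inequality concludes. ∎

The last two lemmas concern deep sets. Write $\varphi_x(y)=e^{g^\star(y)-C(x,y)}$.

**Lemma 5.** *The examples given in §4 are deep. If $K$ is $\alpha$-deep, there are $\delta\in(0,\frac14]$ and a positive constant multiple $w$ of $\max_{x\in K}\varphi_x$ such that, for almost every $y$,*
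$$\alpha\{x:\ p(x,y)\ge w(y)\}\ge2\delta,\qquad w(y)\le1/(2\delta).\tag{17}$$
*In particular, $e^{-f^\star}$ is continuous and positive on $K$.*

*Proof.* Bounded costs are immediate. For globally Lipschitz costs, take $x'$ in a fixed ball of positive $\alpha$-mass.

For the quadratic cost, compactness provides $r>0$ and finitely many $x_i\in\operatorname{supp}\alpha$ whose convex hull contains the closed $r$-neighborhood of $K$. Given $y$, some $i$ satisfies $\langle x_i,y\rangle\ge\max_{x\in K}\langle x,y\rangle+r|y|$. For $|x'-x_i|\le r$, this implies $|x'-y|^2\le\min_{x\in K}|x-y|^2+|x'|^2$. These finitely many balls are bounded and have positive mass, so $K$ is deep.

Now let $K$ be deep. Choose $H'$ with $\alpha(f^\star<-H')\le\delta_0/2$. Set $\delta=\delta_0/4$ and $w=e^{-H-H'}\max_K\varphi_x$. The first inequality in (17) follows from the definition of depth, and the second from $\int p(\cdot,y)\,d\alpha=1$. The last claim follows from dominated convergence in (1). ∎

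**Lemma 6.** *Suppose that Assumption 3 holds and that $\alpha,\beta$ have moments of order $2k$. Let $\vartheta=\max_{t\in I}\theta_t$. For $0<u\le1$,*
$$\mathbb P(\mathcal E_N>u)\le A\Big(\frac{N\vartheta\Delta}{\log(1+N\vartheta u)}+\frac1{u\sqrt N}\Big).$$
*If $K=K'=\mathcal X$ is compact, then $\mathbb E\,\mathcal E_N\le A(\Delta+N^{-1/2})$. The constant $A$ does not depend on the steps or on $I$.*

*Proof.* By symmetry, it is enough to treat $\hat f$.

*Step 1: level sets.* For any half-line $S=(\ell,\infty)$ or $[\ell,\infty)$,
$$\begin{aligned}\int|\bar s|\,\big|\mathbf 1_S(\bar a)-\mathbf 1_S(\bar b)\big|\,d\pi^\star&=\int\mathbf 1_S(\bar a)(\bar a-P\bar b)\,d\alpha-\int\mathbf 1_S(\bar b)(P^*\bar a-\bar b)\,d\beta\\&\le\mathrm{res}.\end{aligned}\tag{18}$$
Let $\ell_-\le\ell_+$ be the quantiles of $\bar a$ under $\alpha$ of orders $\delta$ and $1-\delta$. By (17), for almost every $y$,
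$$\alpha\{\bar a\le\ell_+,\ p(\cdot,y)\ge w(y)\}\ge\delta,\qquad\alpha\{\bar a\ge\ell_-,\ p(\cdot,y)\ge w(y)\}\ge\delta.\tag{19}$$
Applying (18) to $(\ell_+,\infty)$ and to $[\ell_-,\infty)$ gives
$$\delta\int w\,(\bar b-\ell_+)^+d\beta\le\mathrm{res},\qquad\delta\int w\,(\ell_--\bar b)^+d\beta\le\mathrm{res}.$$

If $\ell_-<\ell_+$, let $\ell$ be their midpoint. One of the rectangles $\{\bar a\ge\ell_+\}\times\{\bar b\le\ell\}$ and $\{\bar a\le\ell_-\}\times\{\bar b>\ell\}$ has product measure at least $\delta/2$. Choose $p_0>0$ with $(\alpha\otimes\beta)(p<p_0)\le\delta/4$. That rectangle then has $\pi^\star$-mass at least $p_0\delta/4$, and $|\bar s|\ge(\ell_+-\ell_-)/2$ on it. So (18) with $S=(\ell,\infty)$ gives $\ell_+-\ell_-\le A\,\mathrm{res}$. Setting $\kappa=\ell_-$, we obtain
$$\int w\,|\bar b-\kappa|\,d\beta\le A\,\mathrm{res}.\tag{20}$$

*Step 2: exponential weights.* Let $\Lambda(r)=\vartheta^{-1}\log(1+\vartheta r)$. On $[0,\infty)$, this function is increasing, concave, subadditive and at most $r$. Since $\gamma_t\le\theta_t\le\vartheta$, we have $z_t/\gamma_t\ge\Lambda(pe^{s_t})$. Therefore
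$$D_t/\gamma_t\ge\max\big\{\Lambda(pe^{s_t})-e\,p,\ p\,(s_t-1)\big\}.$$
The right side is convex in $s_t$. By Jensen's inequality, $\Lambda(pe^{\bar s})\le(1+e)\,\tau^{-1}\sum_{t\in I}D_t$ wherever $\bar s\ge2$. Integrate this over the $y$ with $\bar b(y)\le\kappa-2$ and the $x$ in the second set of (19):
$$\delta\int_{\bar b\le\kappa-2}\Lambda\big(we^{\kappa-\bar b}\big)\,d\beta\le(1+e)\,\mathcal D.$$
Where $\bar b>\kappa-2$, we have $|e^{\kappa-\bar b}-1|\le e^2|\bar b-\kappa|$. By (20) and Lemma 3, the function $\psi=w\,|e^{\kappa-\bar b}-1|$ thus satisfies
$$\mathbb E\int\Lambda(\psi)\,d\beta\le A\Delta.\tag{21}$$

*Step 3: the last transform.* With sums over $N<j\le2N$, set
$$Z_1=\frac1N\sum_j\psi(Y_j),\qquad Z_2=\sup_{x\in K}\Big|\frac1N\sum_j\varphi_x(Y_j)-e^{-f^\star(x)}\Big|.$$
By (5), $\sup_K|e^{\kappa-\hat f}-e^{-f^\star}|\le AZ_1+Z_2$. Since $e^{-f^\star}$ is bounded below on $K$,
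$$\min\big(1,\|\hat f-f^\star\|_{\mathrm{var},K}\big)\le A(Z_1+Z_2).\tag{22}$$
The functions $\varphi_x$ are uniformly bounded by (17). Hence $x\mapsto\varphi_x(y)$ is $A(1+|y|)^{k-1}$-Lipschitz on $K$, and $\mathbb EZ_2\le A/\sqrt N$.

The samples in $Z_1$ are independent of $\psi$. Subadditivity and (21) give $\mathbb E\Lambda(NZ_1)\le AN\Delta$, so that
$$\mathbb P(Z_1\ge u)\le\frac{AN\vartheta\Delta}{\log(1+N\vartheta u)}.$$
By concavity of $\Lambda$, dividing $u$ by a constant only changes $A$. The tail bound now follows from (22) and Markov's inequality for $Z_2$.

Finally, suppose that $K=\mathcal X$ is compact. By (1), (3) and (5), the functions $g_t,g^\star,f^\star,\hat f$ have oscillation at most $\sup C$. In particular $w$ is bounded below. So (20) also holds with $\kappa=\int\bar b\,d\beta$, for which $|\bar b-\kappa|\le2\sup C$. With this choice, $\psi\le A|\bar b-\kappa|$ and $\mathbb EZ_1\le A\Delta$. The error is at most $2\sup C$, so (22) gives the bound in expectation. ∎

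### A.2 Proof of Proposition 1

*Step sizes.* If $\eta_t\le S/t$, splitting the sum at $t=p$ gives
$$\sum_t\eta_t\min(1,\eta_tp)\le S(1+\log^+p)+2S^2.$$
By (2), $\log^+p\le C_1\oplus C_2\in L^1(\pi^\star)$. This proves the first claim.

We now work under Assumption 2, which implies $\sum\eta_t^2<\infty$. Let $\Phi_0(r)=\sqrt{1+r^2}-1$. It is admissible and 1-Lipschitz, and
$$|r|-1\le\Phi_0(r)\le|r|\le\Phi_0(r)+\sqrt{2\Phi_0(r)}.\tag{23}$$
Write $V_t^\ell,G_t^\ell$ for the quantities associated with $\Phi_0(\cdot-\ell)$. Write $W_t^j$ for the Lyapunov function associated with $\Phi_0((|\cdot|-j)^+)$.

By Lemma 2(i) and the Robbins–Siegmund theorem, the following holds almost surely for all $\ell\in\mathbb Q$ and $j\in\mathbb N$: the sequences $V_t^\ell$ and $W_t^j$ converge, and $\sum_t\iint G_t^\ell<\infty$. Since $|V_t^\ell-V_t^{\ell'}|\le2|\ell-\ell'|$, the sequence $V_t^\ell$ then converges for every real $\ell$.

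*Step 1: uniform integrability.* For every $T$, Lemma 2(i) and Fatou's lemma give
$$\mathbb EW_\infty^j\le\mathbb EW_T^j+c\sum_{t\ge T}\eta_t\omega(\eta_t).$$
Let $j\to\infty$ and then $T\to\infty$. As $W_\infty^j$ is non-increasing in $j$, it tends to $0$ almost surely. By (23), $\limsup_t\int(|a_t|-j-1)^+d\alpha\le W_\infty^j$, and likewise for $b_t$. Hence $(a_t)$ and $(b_t)$ are almost surely uniformly integrable.

*Step 2: convergence in $L^1$.* Fix an outcome with the above properties. Since $\sum\gamma_t=\infty$, we have $\gamma_t^{-1}\iint G_t^0\to0$ along a subsequence. For $j\ge1$, consider the set
$$\big\{|a_t|\le j,\quad|b_t|\le j,\quad|s_t|\ge1/j,\quad1/j\le p\le j\big\}.$$
On it, $|h|$ is bounded below by strict convexity of $\Phi_0$, and $m_t\to0$ uniformly. By the definition of $G$ and (10), $G_t^0/\gamma_t$ is bounded below there by a positive constant for all large $t$. The product measure of this set therefore tends to $0$ along the subsequence.

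The sequences $a_t,b_t$ are bounded in $L^1$, and $0<p<\infty$. Letting $j\to\infty$ shows that $s_t\to0$ in measure along the subsequence. By Step 1, this convergence also holds in $L^1$.

With $\kappa_t=\int a_t\,d\alpha$, Jensen's inequality and the triangle inequality give
$$\|b_t-\kappa_t\|_1\le\|s_t\|_1,\qquad\|a_t-\kappa_t\|_1\le2\|s_t\|_1.\tag{24}$$
The sequence $\kappa_t$ is bounded. Along a further subsequence it converges to some $\kappa$, and $V_t^\kappa\to0$. But the whole sequence $V_t^\kappa$ converges, so its limit is $0$. By (23), $a_t\to\kappa$ and $b_t\to\kappa$ in $L^1$. In particular $\kappa=\lim\kappa_t$ is measurable.

*Step 3: uniform convergence.* For a sequence $\xi$, define $\mathsf S_1[\xi]=0$ and $\mathsf S_{t+1}[\xi]=(1-\eta_t)\mathsf S_t[\xi]+\eta_t\xi_t$. We have $\limsup\mathsf S_t[\xi]\le\limsup\xi_t$. By Kronecker's lemma, $\mathsf S_t[\xi]\to0$ whenever $\sum\eta_t\xi_t$ converges. Since $\sum\eta_t^2<\infty$, this applies almost surely to uniformly bounded martingale differences.

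Take $w,\delta$ from Lemma 5. Applying the last fact to the endpoints of finitely many brackets gives, almost surely,
$$\sup_{x\in K}\big|\mathsf S_t[(\varphi_x(Y_j))_j]-e^{-f^\star(x)}\big|\to0.\tag{25}$$
Fix $\ell\in\mathbb Q$ and write $w(Y_t)|e^{\ell-b_t(Y_t)}-1|=\xi_t'+\xi_t''$. Here $\xi_t'$ is the part where $b_t(Y_t)\ge\ell-3$, and $\xi_t''$ is the rest. The variables $\xi_t'$ are uniformly bounded, and $\mathbb E_t\xi_t'\le A\|b_t-\ell\|_1$ with $A$ independent of $\ell$. Thus $\limsup\mathsf S_t[\xi']\le A|\kappa-\ell|$ almost surely.

To treat $\xi''$, work on the event $|\kappa-\ell|<\frac12$. For large $t$, Step 2 gives $\alpha(|a_t-\ell|>1)\le\delta/2$, and Markov's inequality gives $\alpha(m_t(\cdot,y)>\frac1{12})\le12\theta_t\le\delta/2$. By (17), for almost every $y$ there is a set of $x$ of mass at least $\delta$ on which
$$p\ge w(y),\qquad|a_t-\ell|\le1,\qquad m_t\le\tfrac1{12}.$$
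If $b_t(y)<\ell-3$, then $s_t\ge2$ on this set. Put $\zeta=\min(z_t,\frac12)$. By (9), $z_t\in[\zeta,s_t-\zeta]$. For $\Phi=\Phi_0(\cdot-\ell)$, convexity therefore gives
$$-2G_t^\ell=\Gamma(z_t)\le\Gamma(\zeta)\le\zeta\,\Gamma'(\tfrac12)\le\zeta\big(\Phi_0'(-\tfrac52)-\Phi_0'(-\tfrac32)\big)=-c\,\zeta.$$
Moreover $z_t\ge\log(1+\eta_tw(y)e^{\ell-1-b_t(y)})$ on this set. Integrating, we find for large $t$
$$\mathbb E_t\min(1,\eta_t\xi_t'')\le A\iint G_t^\ell.$$
The right side is summable. Lévy's lemma gives $\sum\min(1,\eta_t\xi_t'')<\infty$. Hence $\sum\eta_t\xi_t''<\infty$ and $\mathsf S_t[\xi'']\to0$.

Finally, (3) reads
$$e^{-f_t(x)}=\prod_{j<t}(1-\eta_j)+\mathsf S_t\big[(\varphi_x(Y_j)e^{-b_j(Y_j)})_j\big].$$
With (25), this yields $\limsup_t\sup_K|e^{\ell-f_t}-e^{-f^\star}|\le A|\kappa-\ell|$. Let $\ell\to\kappa$ through the rationals and take logarithms, which Lemma 5 permits. We obtain $f_t\to f^\star+\kappa$ uniformly on $K$. The proof for $g_t$ is symmetric. ∎

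### A.3 Proof of Proposition 2

Here $\Sigma_N=N\eta\,\Omega(\eta)$ and $\tau\ge N\eta$. By Lemma 2(ii) and $R\ge1$, each term in the parenthesis of (13) is at most $c(R+\Sigma_N)^2$. Hence $\Delta\le c\Delta_N$, and Lemma 3 bounds the marginal errors.

For the plan, $|s|\le\rho(s)+\sqrt{\rho(s)}$ and Jensen's inequality give $\int|\bar s|\,d\pi^\star\le\mathcal D+\sqrt{\mathcal D}$. The bound follows from the first two estimates of Lemma 3.

For the distance, note that $\mathbb E_t[f_t(X_t)+g_t(Y_t)]=\mathcal W+\iint s_t$, and that
$$\Big|\iint\bar s\,\Big|=\Big|\int(\bar a-P\bar b)\,d\alpha\Big|\le\mathrm{res}.$$
By Lemma 2(ii), the martingale part of $\hat{\mathcal W}$ has standard deviation at most $c(R+\Sigma_N)/\sqrt N$. This is at most $c\Delta_N$, because $\sqrt N\eta\le2\sqrt{\Sigma_N}\le R+\Sigma_N$.

Under Assumptions 3 and 4, $R\le AL$. For the stated step, $\log(1/\eta)\le A\log N$, so (15) gives $\Sigma_N\le AL$. Therefore $\Delta_N\le AL^2/(N\eta)$, which is the announced bound. ∎

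### A.4 Proof of Proposition 3

**Part (a).** By (15), $\eta_t\Omega(\eta_t)\lesssim t^{-1}(\log t)^{-d-3}$ for $t\ge2$, so $\Sigma_t$ is bounded. Together with Lemma 2(ii), this gives
$$\sup_t\mathbb E\|s_t\|_2^2<\infty,\qquad\sum_t\gamma_t\,\mathbb E\int\rho(s_t)\,d\pi^\star<\infty,\qquad\sum_{t\ge T}r_t\lesssim(\log T)^{-d-2}.\tag{26}$$
To avoid a logarithmic loss, we must show that the endpoint terms of (13) are also small. Let $n$ be large.

*Step 1: the last iterate in $L^1$.* The sum of $\gamma_t$ over $[n-n^{3/4},n]$ has order $n^{1/4}(\log n)^{-d-2}$. By (26), some deterministic $t_0$ in this interval satisfies $\mathbb E\int\rho(s_{t_0})\,d\pi^\star\le n^{-1/5}$. Hence $\mathbb E\int|s_{t_0}|\,d\pi^\star\le2n^{-1/10}$.

Split $\mathcal X^2$ according to whether $p\ge n^{-1/20}$. On the set where this fails, use the Cauchy–Schwarz inequality, (26) and Lemma 4. We get
$$\mathbb E\|s_{t_0}\|_1\lesssim n^{-1/20}+n^{-\lambda'/40}.$$
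Now apply Lemma 2(i) from $t_0$ to $n$, with $\Phi=\Phi_0(\cdot-\kappa_{t_0})$. By (23) and (24),
$$\mathbb EV_n^\Phi\le3\,\mathbb E\|s_{t_0}\|_1+An^{-1/4},\qquad\|s_n\|_1\le V_n^\Phi+2\sqrt{V_n^\Phi}.$$
So there is $\nu\in(0,1)$ such that
$$\mathbb E\|s_n\|_1\lesssim n^{-2\nu}.\tag{27}$$

*Step 2: the last iterate in $L^2$.* Let $\ell=n^\nu$, $T=\lfloor\ell/2\rfloor$ and $\Phi(r)=\frac12((|r|-\ell)^+)^2$. By (2), $f^\star$ and $g^\star$ have finite third moments. By (6), $|f_T|,|g_T|\le\ell/2$. Hence $V_T^\Phi\lesssim1/\ell$. Lemma 2(ii) and (26) then give
$$\mathbb EV_n^\Phi\lesssim n^{-\nu}+(\log T)^{-d-2}\lesssim(\log n)^{-d-2}.$$
For real numbers $s=a-b$, we have
$$s^2\le4\ell|s|+4\big((|s|-2\ell)^+\big)^2\le4\ell|s|+16\big(\Phi(a)+\Phi(b)\big).$$
With (27), this shows that
$$\mathbb E\|s_n\|_2^2\lesssim(\log n)^{-d-2}.\tag{28}$$

*Step 3: conclusion.* For $I=\{\lceil N/2\rceil,\dots,N\}$, the sum $\tau$ has order $\sqrt N(\log N)^{-d-2}$. Since $J<\infty$, we have $\sigma\lesssim(\log N)^{-d-2}$. By (26)–(28), every other term in the parenthesis of (13) satisfies the same bound. Thus
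$$\Delta\lesssim N^{-1/2},\qquad N\vartheta\Delta\lesssim(\log N)^{-d-2}.$$
Using $\log(1+r)\ge r/(1+r)$ in Lemma 6, we obtain
$$\mathbb P(\mathcal E_N>u)\lesssim\frac\Delta u+N\vartheta\Delta+\frac1{u\sqrt N}.$$
Taking $u=v/\sqrt N$ proves the tail bound for large $N$. The remaining values of $N$ are absorbed into $A$. The compact case follows from the second claim of Lemma 6.

**Part (b).** The tail integral in (14) is $\lesssim r^{-k(q-1)}$. Choosing $r^k=\eta^{-1/(d+q)}$ gives $\Omega(\eta)\lesssim\eta^{(q-1)/(d+q)}$. For the stated step, $\Sigma_N\lesssim1$. By §A.3, $\Delta\lesssim1/(N\eta)$, so $N\vartheta\Delta\lesssim1$.

Fix $v>0$ and apply Lemma 6 with $u=v/(N\vartheta)$, which is at most $1$ for large $N$. Since $N\vartheta\le\sqrt N$,
$$\mathbb P\Big(\mathcal E_N>\frac v{N\vartheta}\Big)\lesssim\frac1{\log(1+v)}+\frac1v.$$
The right side tends to $0$ as $v\to\infty$, and $N\vartheta$ has order $N^{(q-1)/(d+2q-1)}$. ∎
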